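# How Likely Are Large Elections Tied against an Adaptive Adversary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the smoothed analysis of elections, an adversary chooses each voter's distribution from a set $\Pi$, and the votes are then drawn independently. We remove independence by letting the adversary react to earlier votes. For a fixed number of alternatives and a closed, strictly positive $\Pi$, we study the largest probability that the histogram of $n$ votes lies in a fixed polyhedron with an integer constraint matrix.

This probability is zero or exponentially small under the same conditions as for independent votes, but the polynomial rates change. If the adversary sees the count a fixed number $r$ of times, the rate is $\Theta(n^{-d/2-h/2^{r+1}})$ for two explicit dimensions $d$ and $h$. The case $r=0$ is Xia's theorem for the max-adversary. If the adversary sees every vote and $\Pi$ is finite, the rate is $\Theta(n^{-(\alpha_0+\alpha_1)/2})$, where $\alpha_0$ and $\alpha_1$ are the decay exponents of two degenerate Bellman equations. For every closed, strictly positive $\Pi$, we characterize when the independent rate survives.

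As an application, under Mallows noise with arbitrary central rankings, feasible $k$-way ties under scoring rules, maximin, Schulze, STV and Coombs have maximum likelihood $\Theta(n^{-(k-1)/2^{r+1}})$ with $r$ interim counts, and $\Theta(1)$ with a running count. If every voter must be unbiased given the past, plurality and veto are the only scoring rules that always keep the classical rate $n^{-(k-1)/2}$.

## 1 Introduction

Suppose $n$ agents vote between two alternatives, and each supports the first with some probability between $0.49$ and $0.51$. If the votes are independent, a tie has probability $O(n^{-1/2})$. Now suppose that an interim count is published, and the remaining agents may respond to it within the same narrow range. How likely can a tie become? What if the count is published after every vote? What if there are more alternatives, and no agent is ever biased towards any of them?

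For independent votes, Xia [21] determined the likelihood of ties under many voting rules in the smoothed framework of [20]. His main tool gives tight bounds on the probability that the histogram of the votes lies in a polyhedron. That framework permits arbitrary correlation among the agents' underlying preferences, but it requires independent noise. Roll calls, staggered polls and online votes with live counts need not meet this requirement. This leads to the following question.

*How likely can a tie be when the noise in each vote may depend on earlier votes?*

It is natural to expect that dependence matters only when it pushes the count in some direction. The next example shows otherwise.

**Example 1.** Consider Borda with alternatives $1,2,3$, and fix $0<\theta<1$. Under $\pi_i$, with probability $\theta$ a voter ranks $i$ in the middle and orders the other two at random. Otherwise her ranking is uniform. Each $\pi_i$ gives all alternatives the same expected score.

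The score difference between $1$ and $2$ has variance $2+2\theta$ under $\pi_3$ and $2-\theta$ under $\pi_1$. An adversary can therefore use $\pi_3$ while the two are far apart and $\pi_1$ while they are close. By Theorem 5 below, the maximum likelihood of a two-way tie is $\Theta(n^{-\gamma})$, where $\gamma<1/2$ varies continuously with $\theta$. With any fixed number of interim counts, it remains $\Theta(n^{-1/2})$.

**The Model.** The adversary chooses each agent's distribution from $\Pi$. An *$r$-poll* adversary inspects the earlier votes at most $r$ times, at moments of its choice. A *fully adaptive* adversary inspects them before every vote. Throughout, the number of alternatives is fixed, $\Pi$ is closed and strictly positive, and the adversary maximizes the probability of the event.

**Our Contributions.** We treat every polyhedron with an integer constraint matrix. The equations that such a polyhedron imposes on the histogram split into $h$ directions in which the adversary can create drift, and $d$ directions in which it cannot.

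**Main results, informally put.** *In the polynomial case, the maximum likelihood is*

- *$\Theta(n^{-d/2-h/2^{r+1}})$ for any fixed number $r$ of polls (Theorem 1);*
- *$\Theta(n^{-(\alpha_0+\alpha_1)/2})$ under full adaptivity, if the convex hull of $\Pi$ is a polytope (Theorem 2).*

The exponent $\alpha_1$ governs the last $\Theta(\sqrt n)$ votes, and $\alpha_0$ governs the earlier ones. Theorem 3 determines when these exponents equal $0$ or $d/2$, and computes them when $d=1$. Table 1 lists consequences for ties.

**Table 1.** Maximum likelihood of a $k$-way tie, for those $n$ at which one is possible. The terms are defined in Section 4.

| Model and rule | Independent | $r$ polls | Fully adaptive |
|---|---|---|---|
| Mallows; integer scoring rules, maximin, Schulze, STV, Coombs | $\Theta(n^{-\frac{k-1}2})$ | $\Theta(n^{-\frac{k-1}{2^{r+1}}})$ | $\Theta(1)$ |
| Neutral and unbiased; plurality, veto | $\Theta(n^{-\frac{k-1}2})$ | $\Theta(n^{-\frac{k-1}2})$ | $\Theta(n^{-\frac{k-1}2})$ |
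| Neutral and unbiased; integer scoring rule whose score-difference variances vary over $\Pi$ | $\Theta(n^{-\frac{k-1}2})$ | $\Theta(n^{-\frac{k-1}2})$ | $\Theta(n^{-\alpha})$, $0<\alpha<\frac{k-1}2$ |

**Technical Innovations.** The main step is an estimate, tight up to constants, for the probability that a walk with controlled drift *and* controlled covariance ends in a small box (Proposition 1). The two controls interact, because a change of covariance creates drift that must later be undone. The limiting Bellman equation is degenerate, and we have no two-sided regularity for it in the drift variables. We use a one-sided estimate instead, which trades a small change of position for a small change of time. This makes the discretization errors summable over all scales.

### 1.1 Related Work and Discussions

**Ties and smoothed analysis.** The smoothed analyses in [9, 20, 21, 22] assume independent noise. Ties under particular correlated models are studied in [6, 17]. Our fully adaptive model is the generalized Santha–Vazirani source of [5]. In online learning, Haghtalab, Roughgarden and Shetty [12] showed that several smoothed guarantees survive adaptivity. Corollary 1 below shows that the rates for ties survive only in special cases.

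**Controlled random walks.** The closest earlier work concerns martingales. Gurel-Gurevich, Peres and Zeitouni [11] showed that controlling the variance can raise the probability of ending at the origin by a power of $n$; see also [1]. Armstrong and Zeitouni [3] identified the decay rate for controlled martingales with that of the continuous problem studied in [2]. In one dimension this is the anomalous exponent of Barenblatt's equation [15].

Thus anomalous exponents are not new, and the driftless case of Proposition 1 is essentially the setting of [3]. We add drift coupled to covariance, the two regimes created by inequality constraints, and the rates for limited adaptivity. Peng's central limit theorem [18] does allow both mean and variance uncertainty, but it does not resolve events at the scale of single votes.

**Borrowed techniques.** Lemma 2 is a Harnack inequality by change of measure, as in [4]. Lemma 4 uses Krylov's mollification argument [14, 16]. The polling schedule resembles those for batched bandits [19]. The use of integer proximity in Lemma 5 follows [21].

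## 2 Preliminaries

Votes take values in $[q]$. For rankings of $m$ alternatives, $q=m!$. Let $X_j\in\mathbb Z^q$ be the histogram of the first $j$ votes. We fix a closed set $\Pi$ of distributions on $[q]$ that is *strictly positive*: all its probabilities are at least some $\epsilon>0$. Let $D$ be its convex hull.

**Definition 1 (Strategies).** A *strategy* chooses the distribution $\pi_j\in\Pi$ of vote $j$ as a function of the earlier votes. An *$r$-poll strategy* divides the votes into at most $r+1$ consecutive batches. The size of a batch and the distributions of its votes depend only on earlier batches, and given these its votes are independent.

Private randomness does not help a maximizing adversary. We may therefore let strategies use any distribution in $D$. In particular, our fully adaptive upper bounds apply to every joint law whose successive conditional distributions lie in $D$.

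We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm of a function. The constants $c,C>0$ may change from line to line. They may depend on $\Pi$, on the polyhedron, and on a fixed number of polls.

## 3 Adaptive Histogram-in-Polyhedron Problem and Main Technical Theorems

Let $\mathcal H=\{x\in\mathbb R^q:\mathbf Ax\le b\}$, where $\mathbf A$ is an integer matrix. Let $\mathcal H_n^{\mathbb Z}$ be the set of histograms of $n$ votes in $\mathcal H$. We write $\mathrm{Max}_r(\mathcal H,n)$ for the supremum of $\Pr(X_n\in\mathcal H)$ over $r$-poll strategies, and $\mathrm{Max}_\infty(\mathcal H,n)$ for the supremum over all strategies. Define
$$\mathcal K=\{x:\mathbf Ax\le0\},\qquad L=\operatorname{span}\mathcal K,\qquad E=L+\operatorname{span}\Pi,$$
$$d=q-\dim E,\qquad h=\dim E-\dim L.$$
The *polynomial case* is the case $\mathcal H_n^{\mathbb Z}\ne\emptyset$ and $\mathcal K\cap D\ne\emptyset$.

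**Theorem 1 (Fixed number of polls).** *For every fixed integer $r\ge0$,*
$$\mathrm{Max}_r(\mathcal H,n)=\begin{cases}0&\text{if }\mathcal H_n^{\mathbb Z}=\emptyset,\\ \exp(-\Theta(n))&\text{if }\mathcal H_n^{\mathbb Z}\neq\emptyset\text{ and }\mathcal K\cap D=\emptyset,\\ \Theta\big(n^{-d/2-h/2^{r+1}}\big)&\text{in the polynomial case.}\end{cases}$$
*The first two cases also hold for $r=\infty$.*

To treat full adaptivity, let $M$ be the orthogonal projection onto $E^\perp$. Under every strategy, $MX_j$ is a martingale. A step drawn from $\pi$ has covariance
$$\Sigma(\pi)=\sum_i\pi(i)(M\mathbf e_i)(M\mathbf e_i)^\top .$$
This is linear in $\pi$, and $\epsilon I\preceq\Sigma(\pi)\preceq I$ on $E^\perp$.

**Definition 2 (Decay exponent).** A *control pair* $(D',N)$ consists of a compact convex set $D'\subseteq D$ and a subspace $N\subseteq L$ that meets $D'$. Let $B$ be the orthogonal projection onto $Y=(N+\operatorname{span}D')\cap N^\perp$. On $E^\perp\times Y$, put $\varphi(x,y)=\min\{1,(2-\max(|x|,|y|))_+\}$ and
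$$u_t(x,y)=\sup\ \mathbb E\,\varphi\Big(x+\int_0^t\Sigma(\pi_\tau)^{1/2}dW_\tau,\ y+\int_0^tB\pi_\tau\,d\tau\Big).$$
The supremum is over filtered probability spaces with a Brownian motion $W$ and a progressively measurable control $\pi_\tau\in D'$. Lemma 3 shows that $\|u_t\|=\Theta(t^{-\alpha})$ for some $\alpha=\alpha(D',N)\geq 0$, the *decay exponent*.

The Bellman equation of this problem is
$$\partial_tu=\max_{\pi\in D'}\Big\{\tfrac12\operatorname{tr}\big(\Sigma(\pi)\nabla_x^2u\big)+B\pi\cdot\nabla_yu\Big\}.$$

In the polynomial case, let $D_0$ and $F$ be the smallest faces of $D$ and $\mathcal K$, respectively, that contain $\mathcal K\cap D$. Put
$$L_0=\operatorname{span}F,\qquad\alpha_0=\alpha(D_0,L_0),\qquad\alpha_1=\alpha(D,L).$$

**Why two exponents appear.** The average of the chosen distributions must be close to $\mathcal K\cap D$. For most of the election, the adversary must therefore stay in $D_0$ and aim at $L_0$. Random fluctuations, however, provide slack of order $\sqrt n$ in the inequalities. This slack lets the last $\Theta(\sqrt n)$ votes use all of $D$ and aim anywhere in $L$. Each regime covers half of the dyadic scales of the remaining time.

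**Theorem 2 (Full adaptivity).** *In the polynomial case,*
$$c\,n^{-(\alpha_0+\alpha_1)/2}\le\mathrm{Max}_\infty(\mathcal H,n)\le C\,n^{-\alpha_1}.$$
*If $D$ is a polytope, and in particular if $\Pi$ is finite, then*
$$\mathrm{Max}_\infty(\mathcal H,n)=\Theta\big(n^{-(\alpha_0+\alpha_1)/2}\big).$$

We next describe the exponents. For $0<\gamma<1/2$, let
$$g(x)=\int_0^\infty v^{-2\gamma}e^{-(x+v)^2/2}\,dv,\qquad f(x)=g(x)+g(-x).$$
Appendix C shows that $f$ and $g$ have unique positive inflection points $x_f$ and $x_g$, and that $\gamma\mapsto(x_f/x_g)^2$ is a decreasing homeomorphism of $(0,1/2)$ onto $(1,\infty)$. We denote its inverse by $\gamma(\rho)$ and set $\gamma(1)=1/2$.

**Theorem 3 (The exponents).** *Let $\alpha$ be the decay exponent of a control pair $(D',N)$.*

1. *$\epsilon d/2\le\alpha\le d/2$.*
2. *$\alpha=d/2$ if and only if $\Sigma(\pi)=\Sigma(\pi')$ for all $\pi,\pi'\in D'$ with $\pi-\pi'\in N$.*
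3. *If $d=1$, then $\alpha=\gamma(\rho)$, where $\rho=\max\{\Sigma(\pi)/\Sigma(\pi'):\pi,\pi'\in D',\ \pi-\pi'\in N\}$.*

The general bounds of Theorem 2 and parts 1 and 2 of Theorem 3 give the following. It does not require $D$ to be a polytope.

**Corollary 1.** *In the polynomial case, $\mathrm{Max}_\infty=\Theta(1)$ if and only if $d=0$. Moreover, $\mathrm{Max}_\infty=\Theta(\mathrm{Max}_0)$ if and only if $h=0$ and $\Sigma$ is constant on $\Pi$. Otherwise adaptivity gains a positive power of $n$.*

**Example 2.** The two exponents can differ. Take Borda with three alternatives, and the event that the winners are $1$ and $2$. Let $\Pi=\{\pi_{\rm uni},\pi'\}$, where $\pi_{\rm uni}$ is uniform. Under $\pi'$, with probability $\theta\in(0,1)$ a voter ranks $3$ first and orders the others at random, and otherwise her ranking is uniform. Here $d=1$, $h=0$ and $D_0=\{\pi_{\rm uni}\}$. So $\alpha_0=1/2$ and $\alpha_1=\gamma(2/(2-\theta))<1/2$.

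### 3.1 An Extension to Unions of Polyhedra

For a union of $I$ polyhedra $\mathcal H_i$, the maximum likelihood lies between $\max_i\mathrm{Max}_r(\mathcal H_i,n)$ and $I$ times this number. Theorems 1 and 2 therefore extend to finite unions by taking the largest rate.

## 4 Adaptive Smoothed Likelihood of Ties

Fix $m\ge3$ and $2\le k\le m$. Let $\mathrm{Tie}_r(n)$ be the maximum probability of exactly $k$ winners with $r$ polls, where $r=\infty$ means full adaptivity. The rules are defined as in [21]. In particular, STV and Coombs return every alternative that wins under some breaking of intermediate ties. We consider only those $n$ for which a $k$-way tie is possible.

**Theorem 4 (Spanning models).** *Suppose that $\Pi$ spans $\mathbb R^{m!}$ and $\pi_{\rm uni}\in D$. For integer positional scoring rules, maximin, Schulze, STV and Coombs, and every fixed $r$,*
$$\mathrm{Tie}_r(n)=\Theta\big(n^{-(k-1)/2^{r+1}}\big),\qquad\mathrm{Tie}_\infty(n)=\Theta(1).$$
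*The hypotheses hold for the Mallows model with a fixed dispersion in $(0,1)$ and arbitrary central rankings.*

Call $\Pi$ *neutral* if it is invariant under renaming the alternatives. Call it *unbiased* for a scoring rule if each $\pi\in\Pi$ gives all alternatives the same expected score.

**Theorem 5 (Scoring rules).** *Fix an integer positional scoring rule, a neutral $\Pi$, and an integer $r\geq 0$.*

1. *If $\Pi$ is not unbiased, the rates of Theorem 4 hold.*
2. *If $\Pi$ is unbiased, then $\mathrm{Tie}_r(n)=\Theta(n^{-(k-1)/2})$ and $\mathrm{Tie}_\infty(n)=\Theta(n^{-\alpha})$ with $0<\alpha\le(k-1)/2$. Let $\rho$ be the ratio of the largest to the smallest variance, over $\Pi$, of the score difference between alternatives $1$ and $2$. Then $\alpha=(k-1)/2$ if and only if $\rho=1$. For $k=2$, we have $\alpha=\gamma(\rho)$.*
3. *Up to positive affine changes of the scores, plurality and veto are the only scoring rules with $\rho=1$ for every neutral unbiased $\Pi$. For every other scoring rule, $\rho>1$ for some such $\Pi$ arbitrarily close to $\{\pi_{\rm uni}\}$.*

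## 5 Future Work

We have not treated the adversary who minimizes the likelihood of ties. When $D$ is not a polytope and $\alpha_0\ne\alpha_1$, the two bounds in Theorem 2 do not match. It would also be useful to understand a growing number of polls, and to remove strict positivity.

## A Concentration of Controlled Walks

Fix a control pair $(D',N)$ and a *center* $\pi^\circ$ in the relative interior of $D'$. The set $BD'$ contains $0$ and spans $Y$. Hence $B(D'-\pi^\circ)$ contains a ball of some radius $\kappa>0$ around $0$. Put
$$Z_t=\big(MX_t,\ B(X_t-t\pi^\circ)\big),\qquad Q_s=\{(x,y):|x|\le\sqrt s,\ |y|\le s\}.$$

**Proposition 1.** *Let $\alpha=\alpha(D',N)$, and consider strategies with values in $D'$. There are constants $c,C,s_*$ such that:*

- *(a) For $s\ge1$, $t\ge0$, every $z$ and every strategy, $\Pr(z+Z_t\in Q_s)\le C(s/(s+t))^\alpha$.*
- *(b) For $s_*\le s\le t$ and $z\in Q_{ct}$, some strategy has $\Pr(z+Z_t\in Q_s)\ge c(s/t)^\alpha$.*

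We first prove a power law for the continuous problem (Steps 1 and 2). We then transfer it to the walk, one dyadic scale at a time (Steps 3 and 4).

Let $Tf(z)=\max_{\pi\in D'}\mathbb E_\pi f(z+Z_1)$. By backward induction, $T^tf(z)$ is the maximum of $\mathbb Ef(z+Z_t)$. Let $S_tf$ be the value in Definition 2 with payoff $f$ and drift $B(\pi-\pi^\circ)$. From now on $u_t=S_t\varphi$. This centering only translates $u_t$.

Both $T^t$ and $S_t$ are monotone, sublinear and translation invariant, and they commute with adding constants. They therefore do not increase Lipschitz constants. The dynamic programming principle [10] gives $S_{t+t'}=S_tS_{t'}$ on bounded Lipschitz functions.

Write $\delta_s(x,y)=(\sqrt s\,x,sy)$, and put
$$\varphi_s=\varphi\circ\delta_s^{-1},\qquad w_s(x,y)=e^{-|x|/\sqrt s-|y|/s}.$$
Then $\mathbf 1_{Q_s}\le\varphi_s\le\mathbf 1_{Q_{4s}}$. Brownian scaling gives $S_{st}\varphi_s=u_t\circ\delta_s^{-1}$. Since $w_s$ is dominated by a combination of translates of $\varphi_s$ with bounded total weight,
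$$\|Rw_s\|\le C\|R\varphi_s\|\qquad(R=T^t\text{ or }S_t).\tag{1}$$

### Step 1. Tails relative to a rare event

The next lemma applies to all strategies in $D'$, to $r$-poll strategies, and to continuous controls. In each class, a continuation of a strategy belongs to the same class. For continuous controls, $Z_t$ denotes the controlled diffusion.

**Lemma 1.** *Let $f\ge0$. Suppose $\mathbb Ef(z+Z_t)\le\nu(t)$ for all $z$, all $t$ and all strategies in the class, where $\nu$ is nonincreasing and $\nu(t)\le C_0\nu(2t+1)$. Let $\Xi$ be a vector martingale from $0$ with bounded increments or, in continuous time, with continuous paths and bounded quadratic variation rate. Then*
$$\mathbb E\big[f(z+Z_t);\ |\Xi_t|\ge K\sqrt t\,\big]\le Ce^{-cK^2}\nu(t).$$
*In particular, if $f$ vanishes outside $Q_{O(t)}$, then for $z=(x,y)$,*
$$\mathbb Ef(z+Z_t)\le C\nu(t)\,e^{-c|x|^2/t}\,\mathbf 1[|y|\le Ct].\tag{2}$$

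*Proof.* We may assume $K\ge1$. Let $t_i=t-\lfloor2^{-i}t\rfloor$, without rounding in continuous time. We have $\sum_{i\ge0}2^{-i/4}<7$. So if $|\Xi_t|\ge K\sqrt t$, then for some $i$,
$$|\Xi_{t_{i+1}}-\Xi_{t_i}|\ge K2^{-i/4}\sqrt t/7.$$
By Azuma's inequality, this event has probability at most $C\exp(-cK^22^{i/2})$. Given the history up to $t_{i+1}$, the expected payoff is at most $\nu(t-t_{i+1})\le C_0^{i+1}\nu(t)$. Summing over $i$ proves the first claim. For (2), let $\Xi$ be the $x$-coordinate of $Z$, and note that $y$ moves at bounded speed. ∎

### Step 2. The continuous problem

**Lemma 2.** *Let $0\le f\le1$. Then $|S_tf(x,y)-S_tf(x',y)|\le C|x-x'|/\sqrt t$. If $|x-x'|\le\sqrt t$, then also $S_tf(x',y)\ge c\,(S_tf(x,y))^{3/2}$.*

*Proof.* Take a control under a measure $P$. Put $\zeta_\tau=\Sigma(\pi_\tau)^{-1/2}(x-x')/t$. By Girsanov's theorem, $W'=W+\int\zeta\,d\tau$ is a Brownian motion under an equivalent measure $P'$. The same control, started from $(x',y)$ and driven by $W'$, reaches the same terminal point at time $t$.

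We have $\int_0^t|\zeta|^2\le|x-x'|^2/(\epsilon t)$. Pinsker's inequality and symmetry give the first claim. If $|x-x'|\le\sqrt t$, the third moment of $dP/dP'$ under $P'$ is bounded. Hölder's inequality then gives $\mathbb E_Pf\le C(\mathbb E_{P'}f)^{2/3}$. ∎

**Lemma 3.** *There is $\alpha\ge0$ such that, for $t\ge1/2$:*

- *(i) $u_t(x,y)\le Ct^{-\alpha}e^{-c|x|^2/t}\mathbf 1[|y|\le Ct]$;*
- *(ii) $u_t$ is $Ct^{-\alpha-1/2}$-Lipschitz in $x$;*
- *(iii) $u_t\ge ct^{-\alpha}$ on $Q_{ct}$.*

*Proof.* The function $\mu(t)=\|u_t\|$ is positive and nonincreasing.

*Doubling.* Choose $(x^*,y^*)$ with $u_{2t}(x^*,y^*)\ge\mu(2t)/2$. Lemma 2, applied to $u_t/\mu(t)$, gives
$$u_{2t}(x,y^*)\ge c\,\mu(2t)^{3/2}\mu(t)^{-1/2}\qquad(|x-x^*|\le\sqrt t).$$
Running the constant control $\pi^\circ$ from $(x^*,y^*)$ for time $2t$ yields
$$\frac{\mu(4t)}{\mu(2t)}\ge c\Big(\frac{\mu(2t)}{\mu(t)}\Big)^{1/2}.$$
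The ratio $\mu(2t)/\mu(t)$ is bounded below for $t\le2$, and hence, by induction, for all $t$. Lemma 1 now gives (i) with $\mu(t)$ in place of $t^{-\alpha}$. Lemma 2, applied to $u_t=S_{t/2}u_{t/2}$, gives (ii) in the same form.

*Submultiplicativity.* For $s,t\ge1$ we have $u_s\le C\mu(s)w_s$. Applying $S_{st}$ and (1) gives $\mu(s+st)\le C\mu(s)\mu(t)$. By doubling, $\mu(st)\le C\mu(s)\mu(t)$.

*Supermultiplicativity.* Choose $(x^*,y^*)$ with $u_s(x^*,y^*)\ge\mu(s)/2$. The bounds just proved show that $|x^*|\le C\sqrt s$ and $|y^*|\le Cs$, and that $u_s(x,y^*)\ge\mu(s)/4$ for $|x-x^*|\le c\sqrt s$.

Let $K$ be a large constant. From any point of $Q_{4s}$, some constant control moves $y$ exactly to $y^*$ in time $Ks$. With probability at least $c$, it also brings $x$ into the ball above. Thus
$$u_{(K+1)s}\ge c\mu(s)\quad\text{on }Q_{4s}.\tag{3}$$
In particular $u_{(K+1)s}\ge c\mu(s)\varphi_s$. Applying $S_{st}$ and using monotonicity gives $\mu(st)\ge c\mu(s)\mu(t)$.

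Hence $\tau\mapsto\log\mu(e^\tau)$ is locally bounded and additive up to a bounded error. By Fekete's lemma it is within a constant of a linear function. So $\mu(t)=\Theta(t^{-\alpha})$. Part (iii) follows from (3) for large $t$, and from the constant control $\pi^\circ$ for bounded $t$. ∎

### Step 3. Comparison on one scale

**Lemma 4.** *Let $t\geq 1$. If $f$ is bounded and $f\circ\delta_t$ is $\Lambda$-Lipschitz, then $\|T^jf-S_jf\|\le C\Lambda t^{-1/6}$ for all integers $0\le j\le t$.*

*Proof.* For smooth $G$, Taylor's theorem shows that both $TG$ and $S_1G$ equal
$$G+\max_{\pi\in D'}\Big\{\tfrac12\operatorname{tr}(\Sigma(\pi)\nabla_x^2G)+B(\pi-\pi^\circ)\cdot\nabla_yG\Big\}$$
up to an error $C(\|\nabla_x^3G\|+\|\nabla_x\nabla_yG\|+\|\nabla_y^2G\|)$. For $S_1$ we use that $\Sigma$ is linear and that $\mathbb E\int_0^1\pi_\tau\,d\tau\in D'$.

Let $\chi$ be a smooth probability kernel of width $\eta\sqrt t$ in $x$ and $\eta t$ in $y$, where $\eta\le1$. Put $G_i=(S_if)*\chi$. For $G_i$ the error above is at most $C\Lambda\eta^{-2}t^{-3/2}$. Sublinearity and translation invariance give $S_1G_i\le G_{i+1}$. Therefore
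$$TG_i\le G_{i+1}+C\Lambda\eta^{-2}t^{-3/2}.$$
Iterating and removing the mollification gives $T^jf\le S_jf+C\Lambda(\eta+\eta^{-2}t^{-1/2})$. Take $\eta=t^{-1/6}$. Exchanging the roles of $T$ and $S_1$ gives the reverse inequality. ∎

### Step 4. Proof of Proposition 1

Let $s\ge s_0$ be an integer, where $s_0$ is a large constant. The constants $C$ below do not depend on $s_0$. Put $U_t=S_t\varphi_s$, to which Lemma 3 applies after scaling. Fix $t\ge s$, and let
$$\Delta=t^{8/9},\qquad\eta=C(s/t)^\alpha t^{-1/18}.$$

*One-sided regularity.* If $|y-y'|\le\kappa\Delta$, a constant control moves $y$ to $y'$ in time $\Delta$. Meanwhile $x$ moves by $O(\sqrt\Delta)$ in expectation. By Lemma 3(ii),
$$U_{t'+\Delta}(x,y)\ge U_{t'}(x,y')-\eta\qquad(t'\ge t/2).$$
Let $\widetilde U_{t'}$ be the average of $U_{t'}$ over balls of radius $\kappa\Delta$ in $y$. For $t'=t\pm\Delta$ we obtain
$$U_{t'-\Delta}-\eta\le\widetilde U_{t'}\le U_{t'+\Delta}+\eta.$$
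The function $\widetilde U_{t'}\circ\delta_t$ is $C(s/t)^\alpha t^{1/9}$-Lipschitz, so its error in Lemma 4 is at most $\eta$. Using $t'=t+\Delta$ for the upper bound and $t'=t-\Delta$ for the lower bound, we get, for integers $0\le j\le t$,
$$U_{t+j-2\Delta}-3\eta\le T^jU_t\le U_{t+j+2\Delta}+3\eta.$$

*Localizing the error.* Azuma's inequality gives $T^j(w_t^2)\le Cw_t^2$. Together with Lemma 3(i), this bounds both $T^jU_t$ and $U_{t+j-2\Delta}$ by $C(s/t)^\alpha w_t^2$. All the functions are nonnegative, and a minimum is at most a geometric mean. Hence
$$U_{t+j-2\Delta}-\varepsilon_tw_t\le T^jU_t\le U_{t+j+2\Delta}+\varepsilon_tw_t,\qquad\varepsilon_t=C(s/t)^\alpha t^{-1/36}.\tag{4}$$
Applying Lemma 4 directly to $\varphi_s$ and localizing in the same way gives $|T^s\varphi_s-U_s|\le\varepsilon_sw_s$.

*Summing over scales.* Let $n\ge s$. Let $\Gamma_n$ be the least constant such that
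$$\|T^j\varphi_\sigma\|\le\Gamma_n\big(\sigma/(\sigma+j)\big)^\alpha\qquad\text{for all }j\le n\text{ and all real }\sigma\ge s_0.$$
It is finite and nondecreasing in $n$. Starting from $n_0=t_0=s$, define
$$j_i=\min(\lfloor t_i\rfloor,n-n_i),\qquad n_{i+1}=n_i+j_i,\qquad t_{i+1}=t_i+j_i\pm2t_i^{8/9},$$
until $n_i=n$. Use the plus sign for the upper bound and the minus sign for the lower bound. For large $s_0$, the $t_i$ grow by a factor of at least $3/2$, except possibly in the last step, and $n_i/2\le t_i\le2n_i$.

Apply (4) at each step, and carry its error through the remaining $n-n_{i+1}$ votes by sublinearity. We have $n-n_{i+1}+t_i\ge n/3$. By (1), step $i$ therefore contributes at most
$$C\varepsilon_{t_i}\Gamma_n(t_i/n)^\alpha\le C\Gamma_n\,t_i^{-1/36}(s/n)^\alpha.$$
The initial error satisfies the same bound as step $0$. Thus, for some $t^\pm\in[n/2,2n]$,
$$U_{t^-}-C\Gamma_ns^{-1/36}(s/n)^\alpha\le T^n\varphi_s\le U_{t^+}+C\Gamma_ns^{-1/36}(s/n)^\alpha.\tag{5}$$

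The upper bound implies $\Gamma_n\le C+Cs_0^{-1/36}\Gamma_n$. Here nonintegral scales are rounded up, and the case $\sigma\ge j$ is trivial. For large $s_0$, the numbers $\Gamma_n$ are therefore bounded. This proves (a), with scales below $s_0$ handled by inclusion.

By Lemma 3(iii), $U_{t^-}\ge c(s/n)^\alpha$ on $Q_{cn}$. For large $s$, the error in (5) is at most half of this. Since $\varphi_s\le\mathbf 1_{Q_{4s}}$, part (b) follows. ∎

## B Proofs of Theorems 1 and 2

### B.1 Common steps

By the Minkowski–Weyl theorem, $\mathcal H$ lies within bounded distance of $\mathcal K$. The process
$$\Xi_j=X_j-\sum_{i\le j}\pi_i$$
is a martingale with bounded increments. The zero case is immediate. If $\mathcal K\cap D=\emptyset$, then $X_n\in\mathcal H$ requires $|\Xi_n|\ge cn$ for large $n$, and Azuma's inequality gives the exponential upper bound. Every feasible histogram has probability at least $\epsilon^n$, which gives the lower bound.

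Now assume the polynomial case, with $n$ large. Fix $\pi^*$ in the relative interior of $\mathcal K\cap D$. It lies in the relative interiors of $D_0$ and $F$. We use $\pi^*$ as the center for $(D_0,L_0)$, whose projection we call $B_0$. For $(D,L)$ we write $\pi^\circ$ and $B$. Note that $(M,B)$ is the orthogonal projection onto $L^\perp$, which has dimension $d+h$.

Call a row $\mathbf a$ of $\mathbf A$ *proper* if it does not vanish on $L$. Take $v'$ in the relative interior of $\mathcal K$, and put $v=v'-(\mathbf 1\cdot v')\pi^*$. Then $v\in L$ and $\mathbf 1\cdot v=0$. Every proper row satisfies
$$\mathbf a\cdot\pi^*<0,\qquad\text{or else}\qquad\mathbf a\perp L_0\ \text{ and }\ \mathbf a\cdot v<0.\tag{6}$$

Given a constant $C_0$, call a histogram $X$ of $n$ votes *well placed* if $\operatorname{dist}(X,L)\le C_0$ and $\mathbf a\cdot X\le-\sqrt n$ for every proper row.

**Lemma 5.** *For each $C_0$ there is $j_0$ such that, for large $n$ with $\mathcal H_n^{\mathbb Z}\ne\emptyset$, every well-placed histogram of $n-j_0$ votes extends to an element of $\mathcal H_n^{\mathbb Z}$.*

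*Proof.* Fix $x^\#\in\mathcal H$. Let $\bar X$ be the projection of $X$ onto $L$, and put $\lambda=\mathbf 1\cdot(X-\bar X-x^\#)$. For large $n$, the point
$$p=x^\#+\bar X+(\lambda+j_0)\pi^*$$
lies in $x^\#+\mathcal K\subseteq\mathcal H$ and has coordinate sum $n$. Its distance from $X+j_0\pi^*$ is bounded independently of $j_0$.

We use the following fact from [7]. If a system of linear inequalities with an integer matrix has an integer solution, then every real solution is within bounded distance of one, with a bound that depends only on the matrix. So $\mathcal H$ contains an integer point $p'$ with coordinate sum $n$ and $|p'-p|\le C$. The entries of $p'-X$ are at least $j_0\epsilon-C$, which is nonnegative for large $j_0$. ∎

Under any strategy, the required last $j_0$ votes occur with probability at least $\epsilon^{j_0}$. For the lower bounds, it therefore suffices to produce well-placed histograms for all large $n$.

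### B.2 Proof of Theorem 1

**Upper bound.** Let $\beta_r=d/2+h/2^{r+1}$. We show by induction on $r$ that, from any starting point, $t$ votes of an $r$-poll strategy end in a given unit ball of $L^\perp$ with probability at most $C(1+t)^{-\beta_r}$.

We need Esseen's bound [8]: a sum of $t$ i.i.d. vectors in $\mathbb R^p$, not supported on an affine hyperplane, lies in any unit ball with probability $O(t^{-p/2})$. Every $\pi\in D$ contains the uniform distribution with mixture weight $q\epsilon$. So, except with probability $e^{-ct}$, a batch of $t$ votes contains at least $ct$ uniform votes. Their projections onto $L^\perp$ and $E^\perp$ are nondegenerate, because $\pi^*\in L$ has coordinate sum $1$. Hence, for one batch,
$$\Pr\big((MX,BX)\in\text{a unit ball}\big)\le Ct^{-(d+h)/2},\qquad\Pr(MX\in\text{a unit ball})\le Ct^{-d/2}.\tag{7}$$
This proves the case $r=0$.

For $r\ge1$, suppose $s$ votes remain after the first batch. If $s=0$, use (7). If $s>t/2$, use the induction hypothesis. Otherwise, by induction and (2), the probability of success from an offset $(x,y)$ is at most
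$$Cs^{-\beta_{r-1}}e^{-c|x|^2/s}\mathbf 1[|y|\le Cs].$$
Summing this against each of the two bounds in (7) gives at most
$$Ct^{-d/2}s^{-h/2^r}\min\{1,(s/\sqrt t)^h\}\le Ct^{-\beta_r}.$$

**Lower bound.** Put $s_i=\lceil n^{2^{-i}}\rceil$ for $0\le i\le r$, and $s_{r+1}=0$. Batch $i$ has $s_i-s_{i+1}$ votes. Define the forecasts $G_i=X_{n-s_i}+s_i\pi^\circ$. We require
$$(MG_i,BG_i)\in Q_{\kappa s_i/2}\quad(1\le i\le r),\qquad(MG_{r+1},BG_{r+1})\in Q_{C_1},$$
and also $|G_1-n\pi^*-K\sqrt n\,v|\le\sqrt n$. Here $C_1$ and $K$ are large constants.

Batch $0$ uses $\pi^*$. Batch $i\ge1$ uses a single distribution $\pi\in D$ with
$$B(\pi-\pi^\circ)=-BG_i/(s_i-s_{i+1}).$$
By Stirling's formula, each histogram of batch $i$ within $O(\sqrt{s_i})$ of its mean has probability at least $cs_i^{-(q-1)/2}$. The target of batch $i$ is within this range, and $(M,B)$ maps the hyperplane $\mathbf 1^\perp$ onto $L^\perp$. Counting lattice points, the batch succeeds with probability at least $cs_i^{-(d+h)/2}$ times the volume of its target box.

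This is at least $c(s_{i+1}/s_i)^{d/2}$ for $i<r$, and at least $cs_r^{-(d+h)/2}$ for $i=r$. The product is at least $cn^{-\beta_r}$. On success, $X_n=n\pi^*+K\sqrt n\,v+O(\sqrt n)$, with an implicit constant independent of $K$. By (6), $X_n$ is well placed when $K$ is large. ∎

### B.3 Proof of Theorem 2

**Lower bound.** We choose constants $\delta,K,K_1,K_2$ in this order, with $\delta$ small and the others large. Put $t=\lfloor\delta n\rfloor$ and $s=\lceil K_1\sqrt n\rceil$. The three phases have $n-t-s$, $t$ and $s$ votes, and histograms $X^1,X^2,X^3$.

*Phase 1.* Use $\pi^*$, and let $G=X^1+t\pi^*+s\pi^\circ$. By the central limit theorem, for any fixed $c_1>0$ the event
$$|G-n\pi^*-K_2sv|\le c_1\sqrt t$$
has probability bounded below. Choose $c_1\le1$ so small that $(MG,0)$ is then an allowed starting point in Proposition 1(b).

*Phase 2.* Apply Proposition 1(b) to $(D_0,L_0)$, with target $Q_{\sqrt n}$. With probability at least $cn^{-\alpha_0/2}$,
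$$|M(G+X^2)|\le n^{1/4},\qquad|B_0X^2|\le\sqrt n.$$
By Proposition 1(a) and Lemma 1, for large $K$ we keep half of this probability if we also require that $\Xi$ change by at most $K\sqrt n$ in this phase. All distributions used lie in $\operatorname{span}D_0$. It follows that $\operatorname{dist}(X^2,L_0)\le(K+1)\sqrt n$.

*Phase 3.* The forecast $G'=X^1+X^2+s\pi^\circ$ satisfies $|MG'|\le n^{1/4}$ and $|BG'|\le(K+2)\sqrt n$. For large $K_1$, we thus have $(MG',BG')\in Q_{cs}$. By Proposition 1(b) for $(D,L)$, we can achieve $(MX_n,BX_n)\in Q_{s_*}$ with probability at least $cn^{-\alpha_1/2}$.

On success,
$$X_n=n\pi^*+K_2sv+(X^2-t\pi^*)+O(s),$$
with an absolute implicit constant. The third term has norm at most $2\delta n$, and is within $(K+1)\sqrt n$ of $L_0$. The choice of $\delta$ handles the rows of the first kind in (6), and the choice of $K_2$ handles those of the second kind. So $X_n$ is well placed with probability at least $cn^{-(\alpha_0+\alpha_1)/2}$.

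**General upper bound.** If $X_n\in\mathcal H$, then $X_n$ is within bounded distance of $L$. Proposition 1(a) bounds the probability of this by $Cn^{-\alpha_1}$.

**Upper bound for polytopes.** By backward induction, we may assume that the strategy uses only vertices of $D$. For $K=1,2,4,\dots$, let $\mathcal E_K$ be the event that $X_n\in\mathcal H$ and
$$K\sqrt n/2<|\Xi_n|\le K\sqrt n,$$
with the lower bound omitted when $K=1$. The events with $K>n^{1/4}$ have total probability at most $Ce^{-c\sqrt n}$. Fix $K\le n^{1/4}$.

*Step 1: few votes leave the face.* On $\mathcal E_K$, the average $\bar\pi=\frac1n\sum_j\pi_j$ lies in $D$ and is within $CK/\sqrt n$ of $\mathcal K$. Hoffman's bound [13] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. So $\bar\pi$ is within $CK/\sqrt n$ of $D\cap\mathcal K\subseteq D_0\cap L_0$.

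Call a vote *on-face* if its distribution lies in $D_0$, and *off-face* otherwise. Some affine function vanishes on $D_0$ and is at least $1$ at all other vertices of $D$. Hence, for $\ell=\lceil CK\sqrt n\rceil$, the event $\mathcal E_K$ implies that $|B_0X_n|\le\ell$ and that fewer than $\ell$ votes are off-face. Modify the strategy so that it stays in $D_0$ after $\ell$ off-face votes. This does not decrease $\Pr(\mathcal E_K)$.

*Step 2: separating the on-face votes.* Let $\tau$ be the time of the $(n-2\ell)$-th on-face vote. Then $\ell\le n-\tau\le2\ell$. Write $X_\tau=X'+X''$ for the on-face and off-face parts, and let $\Xi'$ be the on-face part of $\Xi_\tau$. The on-face votes form a strategy with values in $D_0$, for which the off-face votes serve as private randomness.

Exactly $2\ell$ of the $n$ votes are not counted in $X'$. By Azuma's inequality, their contribution to $\Xi_n$ exceeds $K\sqrt n/4$ with probability at most $Ce^{-c\sqrt n}$. Outside this event, $\mathcal E_K$ implies
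$$|B_0X'|\le3\ell,\qquad\text{and}\qquad|\Xi'|\ge K\sqrt n/4\ \text{ if }K>1.$$

Cover $E^\perp$ by balls of radius $\sqrt\ell$ centered at $\sqrt\ell\,p$, where $p$ ranges over a fixed lattice. Let $\mathcal A_p$ be the event that $MX'$ lies in ball $p$ and $|B_0X'|\le3\ell$. Let $\mathcal A'_p$ be $\mathcal A_p$ together with the above condition on $\Xi'$. Proposition 1(a) and Lemma 1 give
$$\Pr(\mathcal A_p')\le Ce^{-cK^2}(\ell/n)^{\alpha_0}.\tag{8}$$
We also claim that
$$\mathbb E\big[\mathbf 1_{\mathcal A_p}e^{|MX''|/\sqrt\ell}\big]\le C(\ell/n)^{\alpha_0}.\tag{9}$$

To see this, let $\Phi_j$ be the maximum probability of $\mathcal A_p$ over continuations in $D_0$, given the on-face votes up to time $j$. Let $o_j$ and $X''_j$ be the number and the histogram of off-face votes so far. For any vector $\zeta$, the process
$$\Phi_j\exp\big(\zeta\cdot MX''_j-|\zeta|^2o_j/2\big)$$
is a supermartingale up to time $\tau$. Indeed, each vote changes only one of the two factors, and that factor does not increase in expectation. For the second factor this is Hoeffding's lemma. Now take $\zeta=\pm\sqrt{d/\ell}$ times each vector of an orthonormal basis of $E^\perp$, and sum. Since $o_\tau\le\ell$ and $\Phi_0\le C(\ell/n)^{\alpha_0}$, this proves (9). For $d=0$, (9) is just Proposition 1(a).

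*Step 3: the last votes.* By Proposition 1(a) and (2) for $(D,L)$, the probability of $X_n\in\mathcal H$ given the history up to $\tau$ is at most $C\ell^{-\alpha_1}e^{-c|MX_\tau|^2/\ell}$. On $\mathcal A_p$ this is at most
$$C\ell^{-\alpha_1}e^{-|p|/2}e^{|MX''|/(2\sqrt\ell)}.$$
Apply Cauchy–Schwarz with (8) and (9), and sum over $p$. We obtain
$$\Pr(\mathcal E_K)\le Ce^{-cK^2}(\ell/n)^{\alpha_0}\ell^{-\alpha_1}+Ce^{-c\sqrt n}.$$
Since $\ell=\Theta(K\sqrt n)$, the sum over $K$ is $O(n^{-(\alpha_0+\alpha_1)/2})$. ∎

## C Proof of Theorem 3

Write $x_\tau$ for the diffusive coordinate of the continuous process. Say that the process *succeeds* if it ends in the support of $\varphi$. For $\pi,\pi'\in D'$, the condition $\pi-\pi'\in N$ is equivalent to $B\pi=B\pi'$.

**Part 1.** A constant control gives $\alpha\le d/2$. Suppose $\lambda I\preceq\Sigma\preceq\Lambda I$ on $D'$, and put
$$\Psi(t,x)=t^{-d\lambda/(2\Lambda)}e^{-|x|^2/(2\Lambda t)}.$$
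Differentiation gives $\partial_t\Psi\ge\frac12\operatorname{tr}(\Sigma(\pi)\nabla^2\Psi)$ for every $\pi$. So $\Psi(1+t-\tau,x_\tau)$ is a nonnegative supermartingale, and on success it ends above a positive constant. Hence $\alpha\ge d\lambda/(2\Lambda)$. Take $\lambda=\epsilon$ and $\Lambda=1$.

**Part 2.** Suppose that $\Sigma$ is constant on the fibers of $B$ in $D'$. Then it is an affine function of $B\pi$. On success, the total covariance $\langle x\rangle_t$ is therefore within $O(1)$ of a deterministic matrix. If success is possible, we can thus fix a matrix $R\succeq\epsilon tI$ such that $I\preceq R-\langle x\rangle_t\preceq CI$ on success.

Evaluate the centered Gaussian density with covariance $R-\langle x\rangle_\tau$ at $x_\tau$. Stop if the least eigenvalue of this covariance reaches $1/2$. By Itô's formula the result is a nonnegative local martingale. It starts below $Ct^{-d/2}$. On success it is never stopped, and it ends above $c$. Hence $\alpha=d/2$.

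Conversely, suppose that $B\pi=B\pi'$ and $\Sigma(\pi)\ne\Sigma(\pi')$, but $\alpha=d/2$. Let $v_t(x)$ be the value for controls in the segment $[\pi,\pi']$ and payoff $\varphi(x,0)$. Under these controls $y$ is deterministic, so Lemma 3(i) gives
$$v_t(x)\le Ct^{-d/2}e^{-c|x|^2/t}\qquad(t\geq 1).$$
Thus $J(t)=\int v_t$ is bounded. A constant control shows that $J(t)\ge J(0)>0$.

The function $v_{(1+K)t}$ dominates the convolutions of $v_t$ with both $N(0,Kt\Sigma(\pi))$ and $N(0,Kt\Sigma(\pi'))$. Since $\int|x|v_t\le C\sqrt t$, each convolution is within $C/\sqrt K$ in $L^1$ of $J(t)$ times its Gaussian kernel. Let $\delta>0$ be the total variation distance between the two kernels, which does not depend on $Kt$. Then
$$J((1+K)t)\ge(1+\delta)J(t)-C/\sqrt K.$$
For large $K$ this makes $J$ unbounded, a contradiction.

**The function $\gamma(\rho)$.** We recall the self-similar solution of Barenblatt's equation [15] and verify the properties we need. Both $f$ and $g$ are heat evolutions of homogeneous functions of degree $-2\gamma$. They therefore solve
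$$\psi''+x\psi'+2\gamma\psi=0.$$
For either one, $R=x\psi'/\psi$ satisfies
$$\psi''=-(R+2\gamma)\psi,\qquad xR'=R-R^2-x^2(R+2\gamma).$$
We have $R(0)=0$, and $R'<0$ wherever $R=-2\gamma$ and $x>0$. So $R$ crosses $-2\gamma$ at most once. It does cross, because a positive function tending to $0$ cannot be concave on a whole half-line. This gives the unique inflection points $x_f$ and $x_g$, which depend continuously on $\gamma$.

The Wronskian $f'g-fg'$ equals $-f(0)g'(0)e^{-x^2/2}>0$. Hence $x_f>x_g$. Put $\rho=(x_f/x_g)^2$, and define
$$\psi(x)=\begin{cases}f(x),&|x|\le x_f,\\ \dfrac{f(x_f)}{g(x_g)}\,g(|x|/\sqrt\rho),&|x|>x_f.\end{cases}$$
At the junction, both pieces have $R=-2\gamma$ and second derivative $0$. So $\psi$ is $C^2$. It is positive, has Gaussian tails, and satisfies
$$\max(\psi'',\rho\psi'')+x\psi'+2\gamma\psi=0.$$

Consider the model problem with variance in $[1,\rho]$ and no $y$-coordinate. Lemma 3 and the proofs of parts 1 and 2 apply to it. Call its exponent $\tilde\gamma(\rho)$. The function $\Psi_\rho(t,x)=t^{-\gamma}\psi(x/\sqrt t)$ is a classical solution of its Bellman equation. By the verification theorem [10], the value for payoff $\psi$ is $\Psi_\rho(1+t,\cdot)$. The payoff $\psi$ dominates a multiple of $\varphi$, and is dominated by a summable combination of its translates. Therefore $\tilde\gamma((x_f/x_g)^2)=\gamma$.

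The function $\tilde\gamma$ is nonincreasing, and $1/(2\rho)\le\tilde\gamma(\rho)<1/2$ for $\rho>1$. It follows that the continuous map $\gamma\mapsto(x_f/x_g)^2$ is strictly decreasing, with limit $\infty$ at $0$ and limit $1$ at $1/2$. So $\gamma(\rho)$ is well defined and equals $\tilde\gamma(\rho)$.

**Part 3.** Restricting the controls to the segment between a maximizing pair $\pi,\pi'$ gives $\alpha\le\gamma(\rho)$.

For the reverse inequality, let $\rho'>\rho$. The compact convex sets
$$\{(B\pi,\sigma):\pi\in D',\ \Sigma(\pi)\le\sigma\le2\},\qquad\{(B\pi,\sigma):\pi\in D',\ 0\le\sigma\le\Sigma(\pi)/\rho'\}$$
are disjoint and have the same projection onto $Y$. Strict separation gives an affine function $\lambda$ with
$$\lambda(B\pi)\le\Sigma(\pi)\le\rho'\lambda(B\pi)\qquad(\pi\in D').$$

Use the clock $\vartheta_\tau=\int_0^\tau\lambda(B\pi_{\tau'})\,d\tau'$. In this clock the variance rate lies in $[1,\rho']$. Since $\lambda$ is affine, there is a deterministic $\vartheta^*\ge ct$ such that $1\le\vartheta^*-\vartheta_t\le C$ on success.

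The process $\Psi_{\rho'}(\vartheta^*-\vartheta_\tau,x_\tau)$, stopped when its first argument reaches $1/2$, is a nonnegative supermartingale. It starts below $Ct^{-\gamma(\rho')}$, and on success it ends above $c$. So $\alpha\ge\gamma(\rho')$. Let $\rho'$ decrease to $\rho$. ∎

## D Proofs for Section 4

We use the following facts from [21]. For each rule in Theorem 4, the $k$-way ties form a finite union of polyhedra with integer matrices. If $\pi_{\rm uni}\in D$ and a $k$-way tie is possible, then $\mathrm{Tie}_0(n)=\Theta(n^{-(k-1)/2})$. For a scoring rule there is one polyhedron for each set of $k$ winners. Its subspace $L$ is defined by the equality of their scores, and has codimension $k-1$.

**Proof of Theorem 4.** Since $\Pi$ spans $\mathbb R^{m!}$, every polyhedron has $d=0$. The rate for $r=0$ shows that, for large $n$, the least $h$ among polyhedra in the polynomial case is $k-1$. Apply Theorem 1 and Corollary 1.

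For the Mallows model with dispersion $\lambda\in(0,1)$, the distributions are proportional to the rows of the matrix $(\lambda^{\mathrm{KT}(R,R')})_{R,R'}$, where $\mathrm{KT}$ is the Kendall tau distance. This matrix is nonsingular [23]. The average of the distributions is uniform. ∎

**Proof of Theorem 5.** Neutrality gives $\pi_{\rm uni}\in D$.

*Part 1.* The centered vectors of expected scores span a permutation-invariant subspace of $\{z\in\mathbb R^m:\sum_iz_i=0\}$. This representation is irreducible. So if $\Pi$ is not unbiased, they span all of it, and $d=0$ for every set of winners. Conclude as for Theorem 4.

*Part 2.* If $\Pi$ is unbiased, then $D\subseteq\mathcal K$ for every set of winners. Hence $h=0$, $d=k-1$, and $D_0=D\subseteq L_0$. Both control pairs have $Y=0$, so $\alpha_0=\alpha_1$, and the two general bounds of Theorem 2 match.

The form $\Sigma(\pi)$ is the covariance of the score differences among the winners. By polarization, it is determined by the variances of the pairwise differences. By neutrality, it is constant on $\Pi$ exactly when $\rho=1$. Theorems 1 and 3 give the claims.

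*Part 3.* Let $\sigma_i(R)$ be the score of alternative $i$ in ranking $R$. If $(\sigma_1-\sigma_2)^2$ lies in the span of $1,\sigma_1,\dots,\sigma_m$, then its expectation is the same under all unbiased distributions. This is the case for plurality and veto.

Otherwise, choose a signed measure $\nu$ that is orthogonal to this span but not to $(\sigma_1-\sigma_2)^2$. For small $\eta>0$, let $\Pi$ consist of all renamings of $\pi_{\rm uni}+\eta\nu$. This set is finite, strictly positive, neutral and unbiased. Its convex hull contains $\pi_{\rm uni}$, whose variance differs from that of $\pi_{\rm uni}+\eta\nu$. So $\rho>1$.

It remains to identify the rules of the first kind. Let the scores be $s_1\ge\dots\ge s_m$, with $s_1>s_m$. Averaging the linear relation over the renamings that preserve $\{1,2\}$ gives constants $c_0,c_1$ with
$$(s_i-s_j)^2=c_0+c_1(s_i+s_j)\qquad(i\ne j).$$
Subtracting two such equations shows that $c_1=s_j+s_l-2s_i$ whenever $i,j,l$ are distinct and $s_j\ne s_l$. Taking $(j,l)=(1,m)$ gives $s_2=\dots=s_{m-1}$ and $c_1=s_1+s_m-2s_2$.

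If $s_2=s_1$, the rule is veto. Otherwise we may also take $(j,l,i)=(1,2,m)$, which gives $c_1=s_1+s_2-2s_m$. Then $s_2=s_m$, and the rule is plurality. ∎
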